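# Near-optimality of QCR among convex quadratic reformulations with few additional variables: unconstrained and cardinality-constrained 0-1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billionnet, Elloumi and Plateau showed that the best bound reachable by their convexification of a 0-1 quadratic program, QCR, is the value of a semidefinite relaxation. Their theorem compares the members of one parametric family. We extend the comparison to all reformulations with a convex quadratic objective, $k$ additional continuous variables and $M$ additional linear inequalities, with no restriction on the coefficients. Let $d=\min\{n,\,k+k\ln(1+(M+n)/k)\}$. For an unconstrained program in $n$ variables, every such reformulation is dominated by a single QCR reformulation at every point of the unit cube, up to an error $10\Lambda\sqrt{d\ln(en/d)}$. Here $\Lambda$ is the $\ell_\infty\to\ell_2$ norm of the cost matrix. The error term is sharp up to a factor $O(\sqrt{\ln(en/d)})$. The same holds under arbitrary linear equations for reformulations that agree on all 0-1 points with the objective plus a QCR multiplier term; $\Lambda$ then depends on that term. For one cardinality constraint with right-hand side bounded away from $0$ and $n$ by a fixed fraction of $n$, we prove a weaker estimate of the root bound that needs agreement on feasible points only.

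**Keywords:** Quadratic 0-1 programming, Convex reformulation, Semidefinite programming, Extended formulations, Densest subgraph, Graph bisection.

## 1 Introduction

We study the program

$$(QP):\quad \min\{g(x)=x^TQx+c^Tx:\ Ax=b,\ x\in\{0,1\}^n\},$$

where $Q$ is symmetric with zero diagonal and $A$ has $m\ge0$ rows. We assume that it is feasible. The case $m=0$ includes max-cut. The densest subgraph and graph bisection problems have a single cardinality constraint.

A standard way to solve $(QP)$ is to rewrite it with a convex objective and pass it to a branch-and-bound solver. Hammer and Rubin [12] shifted the diagonal of $Q$ by an eigenvalue, and Billionnet and Elloumi [4] optimized the diagonal. The QCR method of Billionnet, Elloumi and Plateau [6] also uses the equality constraints. The main theorem of [6] identifies the best bound in this family with the value of a semidefinite relaxation.

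Later methods enlarge the family. MIQCR [5] introduces up to order $n^2$ product variables and reaches the semidefinite bound strengthened by the McCormick inequalities (SDP+RLT). Hu and Xu [13] recover reformulations of this type from facially reduced relaxations. Galli and Letchford [10] treat quadratic constraints with at most one additional variable. Lu et al. [14] incorporate further valid inequalities through nonconvex constraints. Linear reformulations with $O(n)$ variables go back to Glover [11] and were tightened in [1, 7].

The optimality results for these convex reformulations choose the best parameters within a prescribed scheme. They leave open whether a different scheme with a few additional variables could do much better than QCR. Numbers of auxiliary variables have been studied for quadratizations [3] and binary linearizations [16], but there the issue is whether a representation exists. Here QCR already provides one with no additional variable, and the issue is its strength.

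In this paper we bound that strength, instance by instance, over all convex quadratic reformulations of a given size. We know of no earlier result of this kind. For example, suppose that $m=0$ and $Q$ has bounded spectral norm. Then polynomially many inequalities and $o(n/\log n)$ additional variables improve the QCR bound by only $o(n)$, whereas MIQCR can improve it by $\Omega(n)$.

Section 2 proves the main theorem. Section 3 treats cardinality constraints and shows that the main theorem is nearly sharp. Section 4 concludes.

## 2 QCR and reformulations with additional variables

Let $X$ be the feasible set of $(QP)$ and let $\overline X=\{x\in[0,1]^n:Ax=b\}$. For an affine map $\alpha:\mathbb R^n\to\mathbb R^m$ and a vector $u\in\mathbb R^n$, put

$$g_{\alpha,u}(x)=g(x)+\alpha(x)^T(Ax-b)+\sum_i u_i(x_i^2-x_i).$$

In [6] the map $\alpha$ is linear. A constant term changes neither the Hessian nor the values on $\overline X$. Theorem 1 of [6] states that the supremum of $\min_{\overline X}g_{\alpha,u}$ over the convex functions $g_{\alpha,u}$ equals

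$$v_{\rm SDP}=\min\{g(x)+\langle Q,\Sigma\rangle:\ x\in\overline X,\ \Sigma\succeq0,\ \Sigma_{ii}=x_i(1-x_i),\ A\Sigma=0\}.\tag{1}$$

This is the program $(SDQP)$ of [6], with its matrix variable written as $xx^T+\Sigma$.

A *$(k,M)$-reformulation* consists of a convex quadratic (possibly linear) function $f$ on $\mathbb R^n\times\mathbb R^k$ and a polyhedron $R=\{(x,t):Gx+G't\le r\}$ given by $M$ inequalities. The constraints defining $\overline X$ are not counted in $M$. Its *value function* and its *bound* are

$$\varphi(x)=\inf\{f(x,t):(x,t)\in R\},\qquad v(\varphi)=\inf_{x\in\overline X}\varphi(x).$$

We call it *exact* if $\varphi=g$ on $X$. We call it *$\alpha$-exact* if $\varphi=g_{\alpha,0}$ on all of $\{0,1\}^n$. The second property implies the first, and the two coincide when $m=0$. The reformulations of $(QP)$ in [5, 6, 13] are $\alpha$-exact for some $\alpha$.

For a matrix $B$, let $\Lambda(B)=\max\{\|By\|:y\in[-1,1]^n\}$. Unmarked norms are Euclidean for vectors and spectral for matrices, so $\Lambda(B)\le\sqrt n\,\|B\|$. Let $\widehat Q_\alpha$ be the symmetric matrix of the quadratic part of $g_{\alpha,0}$, with its diagonal set to zero. For $m=0$ it equals $Q$. For $k\ge1$, define

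$$d=\min\Big\{n,\ k+k\ln\Big(1+\frac{M+n}{k}\Big)\Big\}.$$

**Theorem 1.** *Let $\varphi$ be the value function of an $\alpha$-exact $(k,M)$-reformulation of $(QP)$. Put*

$$\varepsilon=10\,\Lambda(\widehat Q_\alpha)\sqrt{d\ln(en/d)}$$

*if $k\ge1$, and $\varepsilon=0$ if $k=0$. There is a vector $u$ such that $g_{\alpha,u}$ is convex and*

$$\varphi(x)\le g_{\alpha,u}(x)+\varepsilon\qquad\text{for all }x\in[0,1]^n.$$

*In particular, $v(\varphi)\le v_{\rm SDP}+\varepsilon$.*

For $m=0$, the supremum of the bounds of all exact $(k,M)$-reformulations therefore lies between $v_{\rm SDP}$ and $v_{\rm SDP}+\varepsilon$.

The proof shows that the part of $\varphi$ created by the additional variables has its subgradients in a few low-dimensional subspaces. This forces a diagonal perturbation of the objective to be nearly positive semidefinite. We use two lemmas, in both of which $k\ge1$ and $d<n$.

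**Lemma 1.** *Suppose that $\varphi$ is finite somewhere. There are a convex quadratic function $F$ on $\mathbb R^n$ and a family $\mathcal W$ of at most $e^d$ subspaces of dimension at most $2k$ with the following property. The function $\psi=\varphi-F$ is convex, and wherever it is finite it has a subgradient in a member of $\mathcal W$.*

*Proof.* Write $f(x,t)=\|B_1x+B_2t\|^2+f_1(x)+f_2^Tt$ with $f_1$ affine. Let $\Pi$ be the orthogonal projector onto the range of $B_2$. Then $f=F+\rho$, where

$$F(x)=\|(I-\Pi)B_1x\|^2+f_1(x),\qquad \rho(x,t)=\|\Pi B_1x+B_2t\|^2+f_2^Tt.$$

The function $\psi(x)=\inf\{\rho(x,t):(x,t)\in R\}$ is convex.

If $\psi(x)$ is finite, this convex quadratic program has a minimizer $t$. There are multipliers $\lambda\ge0$, supported on active constraints, with $\nabla_t\rho(x,t)+G'^T\lambda=0$. By Carathéodory's theorem we may assume that their support $J$ has at most $k$ elements. For $(y,t')\in R$ we have $-\lambda^TG'(t'-t)\ge\lambda^TG(y-x)$. Convexity of $\rho$ then gives

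$$\rho(y,t')\ge\psi(x)+\big(\nabla_x\rho(x,t)+G^T\lambda\big)^T(y-x).$$

This subgradient lies in the span of the range of $B_1^T\Pi$ and the rows of $G$ indexed by $J$. That span has dimension at most $2k$. The number of possible sets $J$ is at most $(e(M+k)/k)^k\le e^d$. ∎

The next lemma says that a random vertex of the cube can be moved close to the mean without changing its projection on any prescribed member of such a family. Its counting step is the random-threshold bound on the Shtarkov sum of logistic regression, found in Chardon, Pathak and Zhivotovskiy [8].

**Lemma 2.** *Let $|U|\le n$, and let $x\in\{-1,1\}^U$ have independent coordinates and mean $\mu\in(-1,1)^U$. Let $\mathcal V$ be a family of at most $e^d$ subspaces of $\mathbb R^U$ of dimension at most $4k$. For $V\in\mathcal V$, let $\hat x_V$ be the point of $[-1,1]^U\cap(x+V^\perp)$ nearest to $\mu$. Then*

$$\mathbb E\max_{V\in\mathcal V}\exp\big(\|\hat x_V-\mu\|^2/2\big)\le e^{5d}.$$

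*Proof.* Fix $V$ and $x$. Lagrangian duality gives $w=w(x)\in V$ such that

$$\tfrac12\|\hat x_V-\mu\|^2=w^Tx-\sum_i\max_{|s|\le1}\big(w_is-\tfrac12(s-\mu_i)^2\big).$$

Let $\mathbb P_w$ be the product law $\mathbb P_w(y)=\mathbb P(y)\exp(w^Ty-\sum_iN_i)$, where $N_i$ is the logarithm of the $i$-th normalizing constant. Let $s_i$ be the mean of its $i$-th marginal. The relative entropy of that marginal with respect to the original one is $w_is_i-N_i$. By Pinsker's inequality this is at least $(s_i-\mu_i)^2/2$. Hence the $i$-th maximum above is at least $N_i$, and

$$\mathbb P(x)\exp\big(\|\hat x_V-\mu\|^2/2\big)\le\mathbb P_{w(x)}(x).$$

Take independent continuous random variables $\xi_i$ with

$$\Pr(s+\xi_i>0)=\frac{(1+\mu_i)e^s}{(1+\mu_i)e^s+(1-\mu_i)e^{-s}}\qquad(s\in\mathbb R).$$

For every $w$, the vector $\operatorname{sign}(w+\xi)$ has law $\mathbb P_w$. Thus $\sum_x\mathbb P_{w(x)}(x)$ is at most the expected number of strict sign patterns of $w+\xi$ as $w$ ranges over $V$. These patterns correspond to the regions of an arrangement of at most $n$ affine hyperplanes in $V$. Their number is at most

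$$\sum_{j\le4k}\binom nj\le\Big(\frac{e(n+4k)}{4k}\Big)^{4k}\le e^{4d}.$$

Summing over $V$ completes the proof. ∎

We also use Nesterov's $\pi/2$ theorem [15] in its dual form. For every $B\succeq0$ there is a vector $p\ge0$ with

$$B\preceq\operatorname{Diag}(p),\qquad\sum_ip_i\le\frac\pi2\max_{y\in[-1,1]^n}y^TBy.\tag{2}$$

*Proof of Theorem 1.* If $k=0$, then $f-g_{\alpha,0}$ is a quadratic that vanishes on $\{0,1\}^n$. Hence $f=g_{\alpha,u}$ for some $u$, and $\varphi=f$ on the unit cube. Assume from now on that $k\ge1$.

*Step 1: notation.* Change variables affinely so that the cube becomes $[-1,1]^n$. Let $q$ be the multilinear polynomial that agrees with $g_{\alpha,0}$ on the vertices. In this proof $Q=\widehat Q_\alpha/4$ denotes its matrix. The functions $g_{\alpha,u}$ are exactly the functions $q(x)+\sum_iu'_i(x_i^2-1)$, $u'\in\mathbb R^n$.

Apply (2) to $Q^2$ to obtain $p$, and put $L^2=\sum_ip_i\le\frac\pi2\Lambda(Q)^2$. For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Suppose that all coordinates of $Z$ and $Z'$ have second moment at most 1. Then $\mathbb E\|Q(Z+Z')\|^2\le4L^2$, so

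$$|\mathbb E\,Z^TQZ-\mathbb E\,Z'^TQZ'|\le2L\,\|Z-Z'\|_{L^2}.\tag{3}$$

Put $\tau=\sqrt{2\ln(en/d)}\ge\sqrt2$. Let $[s]_\tau$ be the point of $[-\tau,\tau]$ nearest to $s$. A centered Gaussian variable $\omega$ of variance at most 1 satisfies

$$\mathbb E\,|\omega-[\omega]_\tau|^j\le e^{-\tau^2/2}\le d/n\qquad(j=1,2).\tag{4}$$

If $d<n$, take $F$, $\psi$ and $\mathcal W$ from Lemma 1. If $d=n$, take $F=0$ and $\psi=\varphi$. Let $P\succeq0$ be the matrix of $F$, and let $D=\operatorname{Diag}(D_1,\dots,D_n)\succeq0$ be its diagonal part. Define

$$h(x)=q(x)-F(x)+\sum_iD_i(x_i^2-1),\qquad H=Q+D-P.\tag{5}$$

The polynomial $h$ is multilinear with matrix $H$, and it equals $\psi$ on the vertices. Round the coordinates of a point $z$ independently, preserving their means. Jensen's inequality gives $\psi(z)\le h(z)$, that is,

$$\varphi(z)\le q(z)+\sum_iD_i(z_i^2-1)\qquad(z\in[-1,1]^n).\tag{6}$$

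Let $K=Q+D$. We shall prove that

$$\langle K,Y\rangle\ge-22L\tau\sqrt d\qquad\text{whenever }Y\succeq0\text{ and all }Y_{ii}\le1.\tag{7}$$

For $d=n$ this follows from (3) with $Z'=0$. For $L=0$ it is trivial. So assume that $d<n$ and $L>0$.

*Step 2: an inequality on the cube.* Put $\theta=L/(3\tau\sqrt d)$ and split the indices into

$$T_1=\{i:D_i>\theta\},\qquad T_2=\{i\notin T_1:p_i>\theta^2\},\qquad U=\{1,\dots,n\}\setminus(T_1\cup T_2).$$

Then $|T_2|\le L^2/\theta^2$. Every $y$ supported on $U$ satisfies $\|Qy\|\le\theta\|y\|$, and therefore

$$y^THy\le y^TKy\le2\theta\|y\|^2.\tag{8}$$

Fix the coordinates outside $U$ at 1, and identify this face with $[-1,1]^U$. On it, $h(x)=x^TH_{UU}x+\ell^Tx+\text{const}$ for some vector $\ell$. For each $W\in\mathcal W$, let $V$ be spanned by $\ell$ and the projection of $W$ onto $\mathbb R^U$.

Draw a vertex $x$ of the face uniformly. Choose a subgradient $a$ of $\psi$ at $x$ lying in some $W\in\mathcal W$, and let $\hat x=\hat x_V$ for the corresponding $V$, with $\mu=0$. Lemma 2 and Jensen's inequality give $\mathbb E\|\hat x\|^2\le10d$.

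Let $y\in\mathbb R^U$ satisfy $|y_i|\le1-|\hat x_i|$ for all $i$. Since $\hat x-x\perp V$,

$$h(\hat x\pm y)\ge\psi(\hat x\pm y)\ge h(x)\pm a_U^Ty.$$

Average over the two signs and use $\ell^T\hat x=\ell^Tx$. This yields

$$y^TH_{UU}y\ge-\zeta,\qquad\text{where }\zeta=\hat x^TH_{UU}\hat x-x^TH_{UU}x.\tag{9}$$

Since $H$ has zero diagonal, $\mathbb E\,x^TH_{UU}x=0$. Hence (8) gives $\mathbb E\zeta\le20\theta d$.

*Step 3: from the cube to semidefinite matrices.* We use Gaussian truncation, as in Charikar and Wirth [9]. Let $Z$ be a centered Gaussian vector with covariance $Y$, independent of $x$. Let $Z^U$ be $Z$ with its coordinates outside $U$ set to zero. With $\sigma^2=\sum_{i\in T_1}Y_{ii}$, inequality (3) gives

$$\langle K,Y\rangle-\mathbb E\,(Z^U)^TKZ^U\ge\theta\sigma^2-2L(\sigma+L/\theta)\ge-3L^2/\theta.$$

Next put $Z'_i=(1-|\hat x_i|)[Z_i]_\tau$ for $i\in U$, and $Z'_i=0$ otherwise. By (4) and independence,

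$$\|Z^U-Z'\|_{L^2}\le\sqrt d+\sqrt{10d}\le4.2\sqrt d.$$

Passing from $Z^U$ to $Z'$ increases no coordinate in absolute value, so it does not increase the form associated with $D$. By (3),

$$\mathbb E\,(Z^U)^TKZ^U-\mathbb E\,Z'^TKZ'\ge-8.4L\sqrt d.$$

Finally, (9) applies to $y=Z'/\tau$, and $K\succeq H$. Hence

$$\mathbb E\,Z'^TKZ'\ge-20\tau^2\theta d.$$

The three losses add up to $(9+8.4/\tau+20/3)L\tau\sqrt d\le22L\tau\sqrt d$. This proves (7).

*Step 4: the QCR parameters.* The constraints on $Y$ in (7) are strictly feasible. By semidefinite duality there is a vector $\delta\ge0$ with $K+\operatorname{Diag}(\delta)\succeq0$ and

$$\sum_i\delta_i\le22L\tau\sqrt d\le22\sqrt\pi\,\Lambda(Q)\sqrt{d\ln(en/d)}\le\varepsilon.$$

The function $q(z)+\sum_i(D_i+\delta_i)(z_i^2-1)$ is a convex function $g_{\alpha,u}$. By (6), it is at least $\varphi(z)-\varepsilon$ on the cube. Minimizing over $\overline X$ and applying the theorem of [6] gives the last assertion. ∎

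**Remark**

The vector $u$ does not depend on $x$. The comparison therefore holds at every node of a branch-and-bound tree on the $x$ variables, for one fixed QCR reformulation, and it survives the addition of any constraints on $x$ to both models. The error does not depend on $c$ or on the coefficients of $f$ and $R$, so "big-M" formulations are covered.

Linearity of the constraints is essential. Minimizing one variable $t$ subject to $t\ge g_{\alpha,u}(x)$ and $t\ge z$ attains any valid lower bound $z$.

**Example**

For general equations, $\widehat Q_\alpha$ cannot be replaced by $Q$ in Theorem 1. Take variables $x_1,\dots,x_\nu,y_1,y_2\in\{-1,1\}$ with $\nu$ even. Put $s=\sum_ix_i$ and $w=(y_1+y_2)/2$, and minimize the multilinear form of $-s^2/\nu$ subject to $s+2\nu w=0$. The constraint forces $s=w=0$, so the optimum is 0.

The semidefinite bound is at most $-\nu$. To see this, take mean zero and let $\Sigma$ be the Gram matrix that assigns one unit vector to all the $x_i$ and, to $y_1$ and $y_2$, two unit vectors whose sum is its opposite.

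On the other hand, at all binary points,

$$-\frac{s^2}\nu+\frac{(s+2\nu w)^2}\nu=\max\{0,\ 4|s+2\nu w|-4\nu\}.$$

The right-hand side is the value function of an $\alpha$-exact $(1,3)$-reformulation with bound 0. The gain is at least $\nu$, although $\Lambda(Q)=O(\sqrt\nu)$ and $d=O(\ln\nu)$.

## 3 Applications

### 3.1 The densest subgraph and graph bisection problems

These two problems have one constraint, $\sum_ix_i=\kappa$. For such programs we can cover every exact reformulation, whatever it does at infeasible points. The preceding example shows that the next result fails for a general equation.

**Theorem 2.** *Let $0<\gamma\le1/2$. Suppose that the only constraint of $(QP)$ is $\sum_ix_i=\kappa$, where $\gamma n\le\kappa\le(1-\gamma)n$. Let $\Gamma=\max_{x\in[0,1]^n}\|\nabla g(x)\|$. Every exact $(k,M)$-reformulation with $k\ge1$ satisfies*

$$v(\varphi)\le v_{\rm SDP}+C_\gamma\,\Gamma\sqrt n\,\Big(\frac dn\Big)^{1/3}\ln\frac{en}d,$$

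*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* The letter $C$ denotes constants that depend only on $\gamma$. Pass to the cube $[-1,1]^n$ as before. The constraint becomes $\mathbf 1^Tx=\beta n$ with $|\beta|\le1-2\gamma$. The case $\Gamma=0$ is trivial, so scale $g$ to have $\max\|\nabla g\|=1$ on this cube. Let $Q$ be its matrix, and define $p$, $L$ and $\tau$ as in Step 1 above. Then $\Lambda(Q)\le1/2$ and $L\le1$. Put

$$\eta=(d/n)^{1/3},\qquad\theta=1/(\eta^2\sqrt n),\qquad\text{so that }\theta d=\eta\sqrt n.$$

We must show that $v(\varphi)\le v_{\rm SDP}+C\tau^2\eta\sqrt n$.

On the cube, $g$ varies by at most $2\sqrt n$. By (3), the term $\langle Q,\Sigma\rangle$ in (1) is at most $2\sqrt n$ in absolute value. Since $\overline X=\operatorname{conv}X$, it follows that $\varphi\le v_{\rm SDP}+4\sqrt n$ on $\overline X$. We may therefore assume that $\eta$ is smaller than any prescribed constant depending on $\gamma$. In particular $1+\ln(n+1)\le d<n$. We may also assume that $v(\varphi)\ge v_{\rm SDP}$, so that $\varphi$ varies by at most $4\sqrt n$ on $\overline X$.

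*Step 1: removing large coordinates.* Take $F$, $\psi$ and $\mathcal W$ from Lemma 1. Let $\Pi$ now be the projector onto $\mathbf 1^\perp$, and replace $F(x)$ by $F(\beta\mathbf 1+\Pi x)$. The identity $\varphi=F+\psi$ still holds on $\overline X$, and the matrix of $F$ satisfies $P=\Pi P\Pi$. Define $D$, $h$ and $H$ by (5) with $q=g$. Then $h=\psi$ on $X$.

For $y\in[-1,1]^n$, the points $\beta\mathbf 1\pm\gamma\Pi y$ belong to $\overline X$. Convexity of $\psi$ gives

$$\gamma^2y^TPy\le\tfrac12\varphi(\beta\mathbf 1+\gamma\Pi y)+\tfrac12\varphi(\beta\mathbf 1-\gamma\Pi y)-\varphi(\beta\mathbf 1)\le4\sqrt n.$$

By (2), $P\preceq\operatorname{Diag}(p')$ with $\sum_ip'_i\le C\sqrt n$. Let $U=\{i:p_i\le\theta^2,\ p'_i\le\theta\}$, and let $T$ be its complement. Then

$$|T|\le C\eta^2n\le\gamma n/2,\qquad\|H_{UU}\|\le2\theta,\qquad D_i\le\theta\quad(i\in U).$$

*Step 2: rounding within $X$.* We claim that

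$$\psi(z)\le h(z)+4\theta d\qquad\text{if }z\in\overline X\text{ and }z_T\in\{-1,1\}^T.\tag{10}$$

We use pipage rounding [2]. If $z$ has $j>0$ fractional coordinates, then $j\ge2$. The entries of $H$ indexed by these coordinates sum to at least $-2\theta j$. Hence some pair $i\ne i'$ among them has $H_{ii'}\ge-2\theta/(j-1)$.

Move to a random endpoint $z+s(e_i-e_{i'})$ of the corresponding segment in the cube, with $\mathbb Es=0$. Then $\mathbb Es^2\le1$, and the expectation of $h$ changes by $-2H_{ii'}\mathbb Es^2\le4\theta/(j-1)$. Each move lowers $j$. The process ends at a random point of $X$ with mean $z$, after a total expected increase of at most $4\theta(1+\ln n)\le4\theta d$. Jensen's inequality proves (10).

*Step 3: an inequality on $\mathbf 1^\perp$.* Fix the coordinates in $T$ as in some point of $X$. The feasible completions are the vectors $x\in\{-1,1\}^U$ with $\mathbf 1^Tx=\beta'|U|$, where $|\beta'|\le1-\gamma$. Put $\mu=\beta'\mathbf 1$. On this face,

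$$h(x)=(x-\mu)^TH_{UU}(x-\mu)+\ell^Tx+\text{const}.$$

For $W\in\mathcal W$, let $V$ be spanned by $\ell$, $\mathbf 1$ and the projection of $W$. Draw a feasible completion $x$ uniformly. Define $\hat x=\hat x_V$ from a subgradient at $x$ as before, now with center $\mu$.

The law of $x$ is the product law with mean $\mu$, conditioned on an event of probability at least $1/(n+1)$. Indeed, an integer mean of a binomial law is a mode. Lemma 2 therefore gives $\mathbb E\|\hat x-\mu\|^2\le12d$.

Let $y\perp\mathbf 1$ satisfy $|y_i|\le1-|\hat x_i|$. The points $\hat x\pm y$ lie in $\overline X$. The argument for (9), with (10) in place of $\psi\le h$, gives $y^TH_{UU}y\ge-\zeta$, where

$$\zeta=4\theta d+(\hat x-\mu)^TH_{UU}(\hat x-\mu)-(x-\mu)^TH_{UU}(x-\mu).$$

Distinct coordinates of $x$ have covariance $-(1-\beta'^2)/(|U|-1)$. So the last quadratic form has expectation at least $-4\theta$, and $\mathbb E\zeta\le32\theta d$. Taking $y=0$ shows that $\zeta\ge0$. We can thus fix one $x$ for which $\zeta\le C\theta d$ and $\|\hat x-\mu\|^2\le Cd$.

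The set $U'=\{i\in U:|\hat x_i-\beta'|\le\gamma/2\}$ misses at most $C\eta^2n$ of the $n$ indices, and

$$y^THy\ge-C\theta d\qquad\text{if }y\perp\mathbf 1,\ \operatorname{supp}y\subseteq U',\ \|y\|_\infty\le\gamma/2.\tag{11}$$

*Step 4: comparison with the semidefinite program.* Let $(z,\Sigma)$ solve (1) in the present coordinates, so that $\Sigma_{ii}=1-z_i^2$ and $\Sigma\mathbf 1=0$. Let $Z$ be centered Gaussian with covariance $\Sigma$. Put $Z^0_i=[Z_i]_\tau$ on $U'$ and $Z_i^0=0$ elsewhere. By (4), both $\mathbb E\|Z-Z^0\|_1$ and $\mathbb E\|Z-Z^0\|^2$ are at most $C\eta^2n$.

Obtain $Z'$ from $Z^0$ by shrinking entries of one sign toward zero until $\mathbf 1^TZ'=0$. Since $\mathbf 1^TZ=0$ almost surely,

$$\|Z^0-Z'\|^2\le\tau\|Z^0-Z'\|_1=\tau|\mathbf 1^TZ^0|\le\tau\|Z-Z^0\|_1.$$

Hence $\|Z-Z'\|_{L^2}\le C\sqrt\tau\,\eta\sqrt n$. We also have $|Z'_i|\le|Z_i|$ and $Q+D\succeq H$. Apply (3), and then (11) with $y=\gamma Z'/(2\tau)$:

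$$\langle Q,\Sigma\rangle+\sum_{i\in U}D_i(1-z_i^2)\ge\mathbb E\,Z'^T(Q+D)Z'-C\sqrt\tau\,\eta\sqrt n\ge-C\tau^2\eta\sqrt n.\tag{12}$$

Finally, choose $z'\in\overline X$ with $z'_T\in\{-1,1\}^T$ and $\|z'_U-z_U\|_1\le2$. In 0-1 coordinates, it suffices to replace $z_T$ by a binary vector whose sum is that of $z_T$ rounded down, and to add the remainder to $z_U$. Then $\|z'-z\|\le C\eta\sqrt n$. By (10) and (12),

$$\begin{aligned}v(\varphi)\le\varphi(z')&\le g(z')-\sum_{i\in U}D_i(1-z_i'^2)+4\theta d\\&\le g(z)-\sum_{i\in U}D_i(1-z_i^2)+C\eta\sqrt n\ \le\ v_{\rm SDP}+C\tau^2\eta\sqrt n.\qquad∎\end{aligned}$$

For both graph problems on an unweighted graph of maximum degree $\Delta$, we have $\Gamma\le\Delta\sqrt n$. With $\gamma$ fixed, polynomially many inequalities and $o(n/\log n)$ additional variables therefore improve the QCR bound by only $o(\Delta n)$. On regular graphs this is a vanishing fraction of the number of edges.

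### 3.2 Sharpness of Theorem 1

The following construction groups the variables of Glover's linearization [11] into blocks. As in [1, 7], it can retain a bound obtained from a relaxation.

**Proposition 1.** *Let $F$ be a convex quadratic function with $F\le g$ on $X$. Suppose that $g-F=\ell_0(x)+\sum_{i\in I}x_i\ell_i(x)$ on $\{0,1\}^n$, with affine functions $\ell_i$. (This is always possible with $I=\{1,\dots,n\}$.) For $1\le k\le|I|$, there is an exact $(k,M)$-reformulation with $M\le k2^{\lceil|I|/k\rceil}+1$ and $\varphi\ge F$.*

*Proof.* Let $l_i\le\ell_i\le l'_i$ on the unit cube. At binary points,

$$x_i\ell_i(x)=\max\{l_ix_i,\ \ell_i(x)-l'_i(1-x_i)\}.$$

Split $I$ into $k$ blocks of size at most $\lceil|I|/k\rceil$. For each block $B$, introduce a variable $t_B$ and the inequalities

$$t_B\ge\sum_{i\in S}l_ix_i+\sum_{i\in B\setminus S}\big(\ell_i(x)-l'_i(1-x_i)\big)\qquad(S\subseteq B).$$

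Add the inequality $\ell_0(x)+\sum_Bt_B\ge0$, and take $f=F+\ell_0+\sum_Bt_B$. Then $\varphi\ge F$ everywhere, and $\varphi=\max\{F,g\}$ at binary points. ∎

Now take positive integers $k$, $j$ and $s\le2^j$. Let $g$ be the sum of $x_ix_{i'}$ over the edges of $kj$ disjoint stars with $s$ leaves each. Thus $n=kj(s+1)$, and we take $m=0$.

Apply Proposition 1 with $F=0$ and with $I$ the set of centers. It gives bound 0 with $M=k2^j+1$. Since $1+(M+n)/k\le7^j$, we have $d\le3kj$.

In (1), take every $x_i=1/4$. On each star take $\Sigma=\frac3{16}ww^T$, where $w$ equals $-1$ at the center and $1$ at the leaves. This shows that $v_{\rm SDP}\le-kjs/8$. Since $\Lambda(Q)^2=kjs(s+1)/4\le kjs^2/2$, we obtain

$$v(\varphi)-v_{\rm SDP}\ge\tfrac1{10}\,\Lambda(Q)\sqrt d.$$

So the error in Theorem 1 is sharp up to a factor $100\sqrt{\ln(en/d)}$. We also obtain the worst-case size at which the MIQCR bound becomes reachable.

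**Corollary 1.** *There is an absolute constant $c_1>0$ such that the following hold.*

*(a) For every $(QP)$ and every $1\le k\le n$, some exact $(k,M)$-reformulation with $M\le k2^{\lceil n/k\rceil}+1$ has a bound at least equal to the SDP+RLT bound.*

*(b) Let $n$ be even, $m=0$ and $g=\sum_{i\le n/2}x_{2i-1}x_{2i}$. If an exact $(k,M)$-reformulation with $1\le k\le c_1n$ closes half of the gap between $v_{\rm SDP}$ and the SDP+RLT bound, then $M\ge k2^{c_1n/k}$.*

*Proof.* For (a), apply Proposition 1 with $F$ constant and equal to the SDP+RLT bound.

In (b), the SDP+RLT bound is 0. The computation above with $s=1$ gives $v_{\rm SDP}\le-n/16$ and $\Lambda(Q)=\sqrt n/2$. By Theorem 1, a gain of $n/32$ requires $d\ge c_0n$ for an absolute constant $c_0>0$. Moreover,

$$d\le k+k\ln(1+n/k)+k\ln(1+M/k).$$

If $c_1$ is small enough, the first two terms sum to at most $c_0n/2$. Then $M/k\ge e^{c_0n/(2k)}-1\ge2^{c_1n/k}$, provided also that $c_1\le c_0/4$. ∎

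## 4 Conclusion

The theorem of Billionnet, Elloumi and Plateau establishes the optimality of QCR within its own parametric family. We have shown that, up to an explicit error, QCR is optimal among all linearly constrained convex quadratic reformulations with few additional continuous variables. For unconstrained programs, and for $\alpha$-exact reformulations of constrained ones, the comparison holds pointwise and its error is nearly sharp. For one cardinality constraint with $\gamma n\le\kappa\le(1-\gamma)n$, a weaker comparison of root bounds holds for every exact reformulation.

We do not know whether the factor $\sqrt{\ln(en/d)}$ in Theorem 1 is necessary, or whether the exponent $1/3$ in Theorem 2 can be raised to $1/2$.

## References

[1] W.P. Adams, R. Forrester, and F. Glover. Comparisons and enhancement strategies for linearizing mixed 0-1 quadratic programs. *Discrete Optimization*, 1:99–120, 2004.

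[2] A.A. Ageev and M.I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

[3] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratization of symmetric pseudo-Boolean functions. arXiv:1404.6535, 2014.

[4] A. Billionnet and S. Elloumi. Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. *Mathematical Programming*, 109:55–68, 2007.

[5] A. Billionnet, S. Elloumi, and A. Lambert. Extending the QCR method to general mixed-integer programs. *Mathematical Programming*, 131:381–401, 2012.

[6] A. Billionnet, S. Elloumi, and M.-C. Plateau. Improving standard solvers convex reformulation for constrained quadratic 0-1 programs: the QCR method. Manuscript, December 2006.

[7] A. Billionnet, S. Elloumi, and M.-C. Plateau. Quadratic 0-1 programming: tightening linear or quadratic convex reformulation by use of relaxations. *RAIRO Operations Research*, 42:103–121, 2008.

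[8] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

[9] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *Proceedings of FOCS*, pages 54–60, 2004.

[10] L. Galli and A.N. Letchford. A compact variant of the QCR method for quadratically constrained quadratic 0-1 programs. *Optimization Letters*, 8:1213–1224, 2014.

[11] F. Glover. Improved linear integer programming formulations of nonlinear integer problems. *Management Science*, 22:455–460, 1975.

[12] P.L. Hammer and A.A. Rubin. Some remarks on quadratic programming with 0-1 variables. *RAIRO*, 3:67–79, 1970.

[13] H. Hu and M. Xu. Exact convex reformulations of binary quadratic programs from facially reduced semidefinite relaxations. arXiv:2610.11154, 2026.

[14] C. Lu, Y. Fei, J. Zhou, Z. Deng, and G. Qu. New reformulations for 0-1 quadratic programming problem using quadratic nonconvex reformulation techniques and valid inequalities. arXiv:2602.19051, 2026.

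[15] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[16] M. Walter. The binary linearization complexity of pseudo-Boolean functions. arXiv:2301.06207, 2023.
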